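# Stage Collapse in Stochastic Decision Diagrams with Bounded Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic decision diagram alternates between maximizing and averaging in each of its $n$ layers. We show that almost all of this alternation can be removed when only a bound is wanted and random outcomes have bounded influence. Suppose that each node has at most $A$ controls and that no single outcome can change the optimal value by more than $\Delta$. Then $T$ linear passes over the diagram yield a deterministic diagram whose longest path bounds the stochastic optimum with error at most $\Delta n\sqrt{(\ln A)/(2T)}$. For fixed $A$ and $\varepsilon$ and suitably bounded integer rewards, error $\varepsilon\Delta n$ is therefore attainable in NC² for explicit diagrams. For dynamic programming models it is attainable in the polynomial hierarchy when the horizon is polynomial, and in polynomial space when it is exponential. Exact solution is P-hard, PSPACE-hard and EXP-hard in these three settings. For the stochastic maximum clique problem, $O(\varepsilon^{-2}\log n)$ passes give a $(1-\varepsilon)$-approximation on every instance. Additive error $\varepsilon n$ is attainable in the polynomial hierarchy, whereas error $n^{1-\alpha}$ is PSPACE-hard for every fixed $\alpha>0$.

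**Keywords:** stochastic decision diagrams · stochastic dynamic programming · optimization bounds · computational complexity

## 1 Introduction

Hooker [13] introduced stochastic decision diagrams (SDDs) to bring the bounding techniques of deterministic diagrams to stochastic dynamic programming (DP). He found stochastic maximum clique instances far harder to solve than their deterministic versions, and he noted the lack of a practical integer programming model for them. This raises a basic question. If we only want a good bound, how much harder is stochastic DP than deterministic DP?

For exact solution, the difference is large. A deterministic solution is a single path, and the layers of a deterministic diagram can be combined in any grouping. An SDD nests $n$ maximizations and $n$ expectations. This raises the complexity from NC to P for explicit diagrams [20], and from NP to PSPACE for compactly described ones [18]. In general, approximation is just as hard [9,15].

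We show that this difference largely disappears when each random outcome has bounded influence on the optimal value. The condition holds in both applications of [13]. It places no restriction on the controls: one early decision may determine most of the reward, so the horizon cannot simply be truncated.

Our method replaces the SDD by a deterministic diagram with the same nodes and arcs. Outcomes are chosen freely in this diagram, but favorable outcomes carry a charge. The charges are computed by *passes*, which are linear recursions with no maximization. The main result is that the number of passes needed for a given error per layer does not depend on the number of layers. Table 1 shows the consequences.

**Table 1.** Complexity with influence at most $\Delta$, boundedly many controls per node, and fixed $\varepsilon>0$. Section 7 defines the input formats. The last column is new.

| Input | Deterministic | Stochastic, exact | Stochastic, error $\varepsilon\Delta n$ |
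|---|---|---|---|
| Explicit diagram | NC² | P-hard | NC² |
| DP model, polynomial horizon | NP | PSPACE-hard | polynomial hierarchy |
| DP model, exponential horizon | PSPACE | EXP-hard | PSPACE |

In particular, the problem in the second row and last column is solvable in polynomial time if and only if P = NP. It is not PSPACE-hard unless the polynomial hierarchy (PH) equals PSPACE. This calls into question a published hardness lemma for stochastic satisfiability, as we explain in Section 7.

The results concern the depth of nesting, parallel time and memory. They do not give a polynomial-time algorithm for general DP models, and they do not bound the width needed for node merger.

## 2 Related Work

Relaxed decision diagrams originate in [2] and are treated at length in [4]. Conditions for valid node merger in SDDs are given in [13], without a guarantee on the quality of the bound. Bounding a stochastic DP by a deterministic problem with penalties is the idea of information relaxation [6], and our Lemma 1 is a variant of its weak duality principle.

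The update made in a pass is not new. It is the expectation-maximization step of Dayan and Hinton [11] and Toussaint and Storkey [26], applied to an exponential utility as in risk-sensitive DP [14]. Štrupl et al. [25] prove global convergence of a reward-weighted update of this kind, with an instance-dependent rate. The iteration bounds we know for policy iteration and policy gradient methods grow with the horizon [1,22].

Our telescoping argument adapts Arimoto's analysis of channel capacity [3]. The extension of his algorithm to channels with feedback [17] uses a stage-by-stage backward maximization, which is the step we need to avoid. The coupling in Theorem 2 follows Marton [16].

Two earlier results are closest in spirit. Chen and Goldberg [8] approximate optimal stopping problems by nested expectations whose depth is independent of the horizon. We treat general sequences of controls. Petrank and Tardos [21] place a language in PH when it has an interactive proof with knowledge complexity $k$ and error below $2^{-3k}$. Corollary 5 allows any positive constant in the exponent, although for public coins and with communication in place of knowledge complexity.

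## 3 Stochastic Decision Diagrams

We follow [13], except that we maximize. An SDD has layers $L_1,\dots,L_{n+1}$, with $L_1=\{r\}$ and $L_{n+1}=\{t\}$. At a node $u\in L_i$, a *control* $x$ is chosen from a nonempty finite set $X(u)$, and one of finitely many *outcomes* $\omega$ follows. The triple $a=(u,x,\omega)$ is an *arc*. It has probability $p(a)>0$, earns reward $c(a)$, and leads to a node $\phi(a)\in L_{i+1}$. The optimal value is $\mathrm{OPT}=h(r)$, where $h(t)=0$ and

$$h(u)=\max_{x\in X(u)}\sum_{\omega}p(a)\big[c(a)+h(\phi(a))\big].\tag{1}$$

A *policy* $\pi$ assigns probabilities $\pi(x|u)$ to the controls at each node. A *kernel* $\nu$ assigns positive probabilities $\nu(a)$ to the outcomes of each pair $(u,x)$. Thus $p$ is a kernel. For an $r$–$t$ path $P$, we write $c(P)$ for its total reward and $\pi(P)$, $\nu(P)$ for the products of the corresponding probabilities. Every policy and kernel satisfy

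$$\sum_P\pi(P)\nu(P)=1.\tag{2}$$

We use two conditions, stated in terms of numbers $\Delta_1,\dots,\Delta_n\ge0$.

**(C1)** For every reachable $u\in L_i$ and every control $x$, the values $c(a)+h(\phi(a))$ for the outcomes of $(u,x)$ lie in an interval of length $\Delta_i$.

**(C2)** The controls available in each layer, and the outcome distribution of each control, depend only on the earlier controls. Changing the outcome in layer $i$, while keeping all controls and all other outcomes fixed, changes the total reward by at most $\Delta_i$.

We call (C1) *bounded influence*. It follows from (C2), because after one outcome we can continue with the controls that would have been optimal after another. We also define

$$\Gamma=\Big(\sum_i\Delta_i^2\Big)^{1/2},\qquad H=\sum_i\ln\max_{u\in L_i}|X(u)|.$$

As a first example, consider a *selection problem*. Items $1,\dots,n$ arrive in order. If the set $S$ has been accepted so far, item $i$ is available with probability $q_i(S)$, which does not increase as $S$ grows. Each accepted item earns 1. The recursion is

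$$h_i(S)=(1-q_i(S))\,h_{i+1}(S)+q_i(S)\max\{h_{i+1}(S),\,1+h_{i+1}(S\cup\{i\})\}.\tag{3}$$

The stochastic maximum clique problem of [13] is the case $q_i(S)=\prod_{j\in S}p_{ij}$, where $p_{ij}$ is the probability of edge $(i,j)$. There the control precedes the outcome, but the recursion is the same.

We represent each item by two layers. The first has a single control and reveals availability, and the second makes the decision. Backward induction in (3) shows that $h_i(S)$ does not increase as $S$ grows. Availability is therefore worth between 0 and 1, and (C1) holds with $\Gamma^2=n$ and $H\le n\ln2$.

The second example is the job sequencing problem of [13], in which the control selects the next job and the reward is minus its tardiness. Suppose the possible processing times of each job lie in an interval of length $\rho$. Changing the $i$th processing time shifts that job and each later job by at most $\rho$. Thus (C2) holds with $\Delta_i=(n-i+1)\rho$, and $H=\ln n!$.

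## 4 Deterministic Relaxations

Fix $\theta>0$. For a kernel $\nu$, let $D[\nu]$ be the deterministic diagram that has the nodes and arcs of the SDD and the arc lengths

$$\ell(a)=c(a)+\frac1\theta\ln\frac{p(a)}{\nu(a)}.\tag{4}$$

Let $B(\nu)$ be the length of a longest $r$–$t$ path in $D[\nu]$.

**Lemma 1.** *Under an optimal policy for the SDD, the expected length of the path followed is at least* OPT. *In particular, $\mathrm{OPT}\le B(\nu)$ for every kernel $\nu$.*

*Proof.* Given $(u,x)$, the expectation of $\ln(p(a)/\nu(a))$ is a relative entropy and is therefore nonnegative. □

Any valid deterministic relaxation of $D[\nu]$ thus bounds the stochastic problem as well. It remains to find a good kernel.

A *pass* starts with a policy $\pi$ whose probabilities are positive. It sets $Z(t)=1$ and computes

$$Z(u,x)=\sum_\omega p(a)e^{\theta c(a)}Z(\phi(a)),\qquad Z(u)=\sum_x\pi(x|u)Z(u,x).\tag{5}$$

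This recursion is linear, and $Z(r)=\sum_P\pi(P)p(P)e^{\theta c(P)}$. The pass returns the policy and kernel

$$\pi^+(x|u)=\frac{\pi(x|u)Z(u,x)}{Z(u)},\qquad \nu(a)=\frac{p(a)e^{\theta c(a)}Z(\phi(a))}{Z(u,x)}.\tag{6}$$

When we multiply these along a path, the intermediate values of $Z$ cancel, leaving

$$\pi^+(P)\,\nu(P)=\frac{\pi(P)\,p(P)\,e^{\theta c(P)}}{Z(r)}.\tag{7}$$

For illustration, suppose we guess $n$ fair coins in turn and earn 1 for each correct guess. Then $\mathrm{OPT}=n/2$, while $B(p)=n$. After one pass, $\nu$ gives a correct guess probability $e^\theta/(1+e^\theta)$. Every arc of $D[\nu]$ then has length $\theta^{-1}\ln((1+e^\theta)/2)$, so $B(\nu)\le n/2+\theta n/8$.

In general we need several passes. Starting from a positive policy $\pi_0$, pass $k=0,\dots,T-1$ is applied to $\pi_k$ and produces $Z_k$, $\pi_k^+$ and $\nu_k$. To allow for inexact computation, we let $\pi_{k+1}$ be any policy with

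$$\pi_{k+1}(x|u)\ge e^{-\eta/n}\,\pi_k^+(x|u)\quad\text{for all }u,x,\tag{8}$$

where $n$ is the number of layers and $\eta\ge0$ is the *tolerance*. Exact passes have $\eta=0$. Finally, we set

$$\bar\nu=\frac1T\sum_{k=0}^{T-1}\nu_k,\qquad Z_{\max}=\max_{0\le k<T}Z_k(r).$$

The next lemma is the central step. A path can be too long in $D[\nu_k]$ only if pass $k$ raises the probability of its controls, and that probability can never exceed 1.

**Lemma 2.** *In any SDD, the length of every $r$–$t$ path $P$ in $D[\bar\nu]$ satisfies*

$$\theta\,\ell(P)\le\ln Z_{\max}+\eta+\frac1T\ln\frac1{\pi_0(P)}.\tag{9}$$

*Proof.* By (7) and (8),

$$\frac{p(P)e^{\theta c(P)}}{\nu_k(P)}=Z_k(r)\frac{\pi_k^+(P)}{\pi_k(P)}\le Z_{\max}\,e^{\eta}\,\frac{\pi_{k+1}(P)}{\pi_k(P)}.$$

Take the geometric mean over $k$. The ratios on the right telescope to $(\pi_T(P)/\pi_0(P))^{1/T}$, which is at most $\pi_0(P)^{-1/T}$. The arithmetic-geometric mean inequality, applied on each arc, gives $\bar\nu(P)\ge\prod_k\nu_k(P)^{1/T}$. Hence

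$$e^{\theta\ell(P)}=\frac{p(P)e^{\theta c(P)}}{\bar\nu(P)}\le Z_{\max}\,e^\eta\,\pi_0(P)^{-1/T}.\qquad\square$$

## 5 Conditions for a Tight Bound

We now show that under bounded influence, $\theta^{-1}\ln Z(r)$ cannot be much larger than OPT. We use Hoeffding's lemma [12]: if $Y$ lies in an interval of length $\Delta$, then $\ln\mathbb Ee^{\theta Y}\le\theta\,\mathbb EY+\theta^2\Delta^2/8$.

**Lemma 3.** *If* (C1) *holds, every pass satisfies $\ln Z(r)\le\theta\,\mathrm{OPT}+\theta^2\Gamma^2/8$.*

*Proof.* Let $s_i=\theta^2\sum_{j\ge i}\Delta_j^2/8$. We show by backward induction that $Z(u)\le\exp(\theta h(u)+s_i)$ for reachable $u\in L_i$. This is clear at $t$. For any control $x$, the induction hypothesis, Hoeffding's lemma and (1) give

$$Z(u,x)\le e^{s_{i+1}}\sum_\omega p(a)\,e^{\theta[c(a)+h(\phi(a))]}\le\exp\big(s_{i+1}+\theta h(u)+\theta^2\Delta_i^2/8\big).$$

The claim follows because $Z(u)$ is an average of the $Z(u,x)$. □

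**Theorem 1.** *Suppose* (C1) *holds. Make $T$ passes with tolerance $\eta$ from the uniform policy, and let $U=\theta^{-1}(\ln Z_{\max}+\eta+H/T)$. Then*

$$\mathrm{OPT}\le B(\bar\nu)\le U\le\mathrm{OPT}+\frac{\theta\Gamma^2}{8}+\frac{\eta+H/T}{\theta}.\tag{10}$$

*If $\Gamma,H>0$, exact passes with $\theta=\sqrt{8H/T}/\Gamma$ give error at most $\Gamma\sqrt{H/(2T)}$. If $\Delta_i\le\Delta$ for all $i$ and each node has at most $A$ controls, this is at most $\Delta n\sqrt{(\ln A)/(2T)}$.*

*Proof.* The three inequalities in (10) are Lemma 1, Lemma 2 with $\pi_0(P)\ge e^{-H}$, and Lemma 3. The rest follows by substitution. □

The bound $U$ comes directly from the passes, so there is no need to solve the longest path problem.

**Corollary 1.** *With $T$ exact passes and suitable $\theta$, the error is at most $n\sqrt{(\ln2)/(2T)}$ for stochastic maximum clique and at most $\rho n^2\sqrt{(\ln n)/(2T)}$ for stochastic job sequencing.*

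*Proof.* Substitute the values from Section 3, using $\Gamma^2\le\rho^2n^3$ and $H\le n\ln n$ for sequencing. □

The passes can also supply a good way to choose controls. The policy $\pi_k$ itself may be poor, because it may count on lucky outcomes. We correct this by simulating the luck.

Consider a pass that attains $Z_{\max}$, and let $Q(P)=\pi^+(P)\nu(P)$. Let $d_i=\sum_\omega\nu(a)\ln(\nu(a)/p(a))$, evaluated at the node and control that the path uses in layer $i$. Take logarithms in (7) and average under $Q$. The term $\mathbb E_Q\ln(\pi^+(P)/\pi(P))$ is a sum of expected relative entropies and is nonnegative, so

$$\ln Z_{\max}\le\theta\,\mathbb E_Q\,c(P)-\mathbb E_Q\sum_id_i.\tag{11}$$

**Theorem 2.** *If* (C2) *holds, the passes of Theorem 1 define a randomized, history-dependent strategy with expected reward at least $\theta^{-1}\ln Z_{\max}-\theta\Gamma^2/8$. Its loss relative to* OPT *is at most the error in* (10).

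*Proof.* The strategy maintains a virtual path. At virtual node $u$ it draws $x$ from $\pi^+(\cdot|u)$ and applies $x$ in the real problem. By (C2), this control is available, and the real outcome has the distribution that $p$ assigns to $(u,x)$. The strategy then draws a virtual outcome with distribution $\nu$, maximally coupled to the real outcome, and extends the virtual path.

The virtual path has distribution $Q$. By Pinsker's inequality, the two outcomes in layer $i$ differ with conditional probability at most $\sqrt{d_i/2}$. By (C2), a difference costs at most $\Delta_i$. Since

$$\Delta_i\sqrt{d_i/2}\le\theta\Delta_i^2/8+d_i/\theta,$$

the expected real reward is at least $\mathbb E_Qc(P)-\theta^{-1}\mathbb E_Q\sum_id_i-\theta\Gamma^2/8$. Now apply (11), and use $\mathrm{OPT}\le U$ for the last claim. □

## 6 Relative Error for Selection Problems

An error of $\varepsilon n$ is uninformative when the optimal clique is small. For selection problems we can obtain a relative guarantee, at the cost of a logarithmic factor in the number of passes. The assumption $\mathrm{OPT}\ge1$ below holds for every clique instance.

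**Theorem 3.** *Consider a selection problem with $n\ge2$ items and $\mathrm{OPT}\ge1$, and let $0<\varepsilon<1$. Set $e^\theta=1+\varepsilon$, and let $\pi_0$ accept each available item with probability $1/n$. After $T\ge4\varepsilon^{-2}\ln(4n)$ passes with tolerance $\eta\le\varepsilon^2/4$,*

$$(1-\varepsilon)\,\mathrm{OPT}\le\varepsilon^{-1}\ln Z_{\max}\le\mathrm{OPT}.$$

*The passes also define a strategy with expected reward at least $\varepsilon^{-1}\ln Z_{\max}$.*

*Proof.* Every path has $\pi_0(P)\ge n^{-c(P)}(1-1/n)^n\ge n^{-c(P)}/4$. Average (9) under an optimal policy and apply Lemma 1. Using $\mathrm{OPT}\ge1$, we obtain

$$\theta\,\mathrm{OPT}\le\ln Z_{\max}+\eta+\frac{\mathrm{OPT}\ln n+\ln4}{T}\le\ln Z_{\max}+\frac{\varepsilon^2}{2}\mathrm{OPT}.$$

Since $\theta\ge\varepsilon-\varepsilon^2/2$, this proves the first inequality.

For the second, it suffices to construct the strategy. We generate a virtual accepted set $\tilde S$ according to $Q$ and keep the real accepted set $S$ inside it. At item $i$, let $q=q_i(\tilde S)$. Let $\tilde q$ and $y\le\tilde q$ be the probabilities under $Q$, given $\tilde S$, that the item is available and that it is accepted.

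The item is really available with probability $q_i(S)\ge q$. Couple real availability maximally with virtual acceptance, and accept the item when both occur. This happens with probability at least $\min\{y,q\}$.

Let $d$ be the relative entropy of Bernoulli($\tilde q$) with respect to Bernoulli($q$). This is the item's contribution to $\sum_id_i$ in (11). We claim that

$$\theta y-d\le\varepsilon\min\{y,q\}.$$

If $y\le q$, this holds because $\theta\le\varepsilon$. Otherwise, Jensen's inequality gives

$$\theta y-d\le\theta\tilde q-d\le\ln(1-q+qe^\theta)\le\varepsilon q.$$

Summing over items and using (11) shows that the expected real reward is at least $\varepsilon^{-1}\ln Z_{\max}$. □

## 7 Computational Complexity

We assume that rewards are integers with $|c(a)|\le R$, and that probabilities are multiples of $1/M$ for an integer $M$ given in binary. When we invoke (C1), an integer $\Delta\ge\max\{1,\Delta_1,\dots,\Delta_n\}$ is supplied with the input. We consider three formats.

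- **(a) Explicit diagram.** The nodes and arcs are listed, and $R,\Delta$ are given in unary.
- **(b) DP model, polynomial horizon.** Nodes and outcomes are bit strings, and circuits compute $X$, $p$, $\phi$ and $c$. The numbers $n,R,\Delta$ are given in unary.
- **(c) DP model, exponential horizon.** This is format (b) with $n,R,\Delta$ given in binary.

Exact solution is P-hard, PSPACE-hard and EXP-hard in these formats, even with $\Delta=1$ and two controls per node. The standard construction shows this. In a layered monotone circuit, treat OR gates as decisions and AND gates as coin tosses, and pay 1 for reaching a true input. Then $\mathrm{OPT}=1$ exactly when the circuit outputs true. For (b) and (c), apply the same construction to alternating machines that use polynomial time or polynomial space [7].

We rely on three published results. Iterated products of integer matrices can be computed in NC² [10]. Uniform NC² computations can be simulated in space $O(\log^2N)$ on inputs of length $N$ [5]. The third is Stockmeyer's theorem [24], in its relativized form. Let $g(y)$ be a nonnegative integer computable in polynomial time with an oracle $O$, where $y$ ranges over strings of polynomial length. Then $\sum_yg(y)$ can be estimated within a factor $1+\zeta$, deterministically and in time polynomial in the input length and $1/\zeta$, with an oracle for $\Sigma_2^{p,O}$.

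**Lemma 4.** *Fix $T$, a rational $\eta\in(0,1]$, and a bound $A$ on the number of controls per node. Let $e^\theta>1$ be a given rational, and let $\pi_0$ be uniform or as in Theorem 3. There is a run of $T$ passes with tolerance $\eta$ for which $Z_{\max}$ can be estimated within a factor $e^{\eta}$*

- *in* NC² *for format* (a),
- *in polynomial time with a $\Sigma^p_{2T}$ oracle for format* (b), *and*
- *in polynomial space for format* (c).

*If $T$ is instead given in unary, the estimate for format* (b) *can be computed in alternating polynomial time with $O(T)$ alternations.*

*Proof.* We first keep the policies short. Choose an integer $K\ge4An/\eta$ of order $n$ that is a multiple of the denominators in $\pi_0$. Suppose we have estimates $\hat Z(u,x)$ within a factor $e^{\eta/(4n)}$ of $Z_k(u,x)$. Let $\hat\pi(x|u)$ be proportional to $\pi_k(x|u)\hat Z(u,x)$, so that $\hat\pi\ge e^{-\eta/(2n)}\pi_k^+$.

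Give each control probability $\lceil(K-A)\hat\pi(x|u)\rceil/K$, and add any remaining probability to the first control. The resulting policy satisfies

$$\pi_{k+1}\ge(1-A/K)\hat\pi\ge e^{-\eta/(2n)}\hat\pi,$$

so (8) holds. All policy probabilities are now multiples of $1/K$. If $e^\theta=b_1/b_2$, each arc factor $\pi_k(x|u)p(a)e^{\theta c(a)}$ becomes an integer when multiplied by $KM(b_1b_2)^R$.

In format (a), recursion (5) is therefore an iterated product of integer matrices, up to a known scale. Each pass and each rounding step is in NC², and there are only $T$ of them.

In format (b), each scaled value $Z_k(u,x)$ or $Z_k(r)$ is a sum over paths. Each term is a nonnegative integer computable in polynomial time with an oracle for $\pi_k$. By Stockmeyer's theorem, we can estimate these sums and compute $\pi_{k+1}(x|u)$ with an oracle for $\Sigma_2^{p,\pi_k}$. The algorithm is deterministic, so it defines a single policy $\pi_{k+1}$. By induction, $\pi_k$ is computable with a $\Sigma^p_{2k}$ oracle, and the estimates of $Z_0(r),\dots,Z_{T-1}(r)$ with a $\Sigma^p_{2T}$ oracle.

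In format (c), the explicit diagram has exponential length, and each of its bits is computable in polynomial space. Run the space-efficient simulation of the algorithm for (a), recomputing input bits as needed.

Finally, let $T$ vary in format (b). To verify a claimed value of $\pi_{k+1}(x|u)$, guess the answers to all oracle queries and universally choose one to check. Checking an answer takes two quantifier blocks followed by a polynomial-time computation that consults $\pi_k$. The values consulted are again guessed and checked. Arguments and values have the same length at every level, so each level costs the same polynomial time and $O(1)$ alternations. □

**Theorem 4.** *Fix $A\ge2$ and a rational $\varepsilon\in(0,1)$, and let $T=\lceil8\varepsilon^{-2}\ln A\rceil$. For SDDs that satisfy* (C1) *and have at most $A$ controls per node, a number $\hat U$ with*

$$\mathrm{OPT}\le\hat U\le\mathrm{OPT}+\varepsilon\Delta n$$

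*can be computed in* NC² *for format* (a), *in polynomial time with a $\Sigma^p_{2T}$ oracle for format* (b), *and in polynomial space for format* (c).

*Proof.* Set $e^\theta=1+\varepsilon/\Delta$ and $\eta=\varepsilon^2/24$, so that $\varepsilon/(2\Delta)\le\theta\le\varepsilon/\Delta$. Let $\hat Z$ be the estimate from Lemma 4. By Theorem 1, the number

$$\theta^{-1}\big(\ln\hat Z+2\eta+(n\ln A)/T\big)$$

is at least OPT. It exceeds OPT by at most

$$\frac{\theta\Delta^2n}{8}+\frac{3\eta}{\theta}+\frac{n\ln A}{\theta T}\le\frac{\varepsilon\Delta n}{8}+\frac{\varepsilon\Delta}{4}+\frac{\varepsilon\Delta n}{4}.$$

The remaining slack allows us to evaluate the logarithms approximately and round upward. □

**Corollary 2.** *The bound of Theorem 4 can be computed in polynomial time for format* (b) *if and only if* P = NP.

*Proof.* If P = NP, the oracle is decidable in polynomial time. Conversely, consider the deterministic model that sets $n$ Boolean variables and earns $n$ if a given formula is satisfied. It satisfies (C1) with $\Delta=1$, and the bound decides satisfiability. □

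**Corollary 3.** *Fix $\varepsilon>0$. The stochastic maximum clique problem can be approximated within additive error $\varepsilon n$ in polynomial time with an oracle in* PH. *It can be approximated within a factor $1-\varepsilon$ in alternating polynomial time with $O(\log n)$ alternations.*

*Proof.* Apply Theorem 4 for the first claim, and Theorem 3 with Lemma 4 for the second, in each case with a smaller $\varepsilon$. □

In MAX-SSAT, the variables of a 3CNF formula are set in order. Some are chosen by the player, and the rest are fair random bits. The goal is to maximize the expected number of satisfied clauses.

**Corollary 4.** *Fix $k$ and $\varepsilon>0$. If each random variable occurs in at most $k$ clauses, MAX-SSAT can be approximated within a factor $1-\varepsilon$ in polynomial time with an oracle in* PH.

*Proof.* With $m$ nonempty clauses, there are at most $3m$ relevant variables, and $\mathrm{OPT}\ge m/2$. Condition (C2) holds with $\Delta_i=k$, so Theorem 4 applies. □

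Lemma 2.3 of [19] asserts that for some fixed $k$, approximating this problem within some constant factor is PSPACE-hard. The lemma is derived from a theorem of [9] that does not itself state an occurrence bound. That assertion and Corollary 4 can both hold only if PH = PSPACE. We therefore believe that the occurrence bound cannot be added, although we have not identified the step at which the derivation fails. The theorem of [9] is unaffected, and results deduced from the lemma may have other proofs.

Since Lemmas 2 and 4 make no assumption about influence, they also apply to interactive proofs.

**Corollary 5.** *Fix $\delta\in(0,1]$. Suppose a language has a public-coin interactive proof in which the prover sends $b\ge8/\delta$ bits on a schedule determined by the input length. If members are accepted with probability at least $1/2$, and nonmembers with probability at most $2^{-\delta b}$, then the language is in* PH.

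*Proof.* Represent the protocol in format (b), with reward 1 for acceptance, so that $H=b\ln2$. Take $e^\theta=2^b$, $T=\lceil2/\delta\rceil$ and $\eta=1/4$.

Lemma 2 gives $p(P)e^{\theta c(P)}\le Z_{\max}e^{\eta}2^{b/T}\bar\nu(P)$. For a member, multiply by the honest prover's policy and sum over $P$, using (2). This yields $Z_{\max}\ge e^{-1/4}2^{b-1-\delta b/2}$. For a nonmember, every policy has $Z(r)\le1+2^{(1-\delta)b}\le2^{1+(1-\delta)b}$. The ratio of these bounds is at least $4e^{-1/4}$, so the estimate of Lemma 4 separates the two cases. □

## 8 Limits of the Collapse

We use the following consequence of Shamir's protocol [23] and the Cook–Levin construction; see also [9]. Given a MAX-SSAT instance, it is PSPACE-hard to distinguish between two cases:

- some strategy always satisfies every clause;
- every strategy violates some clause with probability at least $1/2$.

This already shows that bounded rewards cannot replace bounded influence. If we double the horizon and pay 1 in each added layer when the formula is satisfied, the two cases differ by at least $n/4$.

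Nor can the error in Theorem 4 be reduced by a power of $n$ within PH, unless PH = PSPACE. This is so even for the clique problem. As in [19], our reduction makes clause rewards too small to interfere with the setting of variables.

**Theorem 5.** *For every fixed $\alpha>0$, it is* PSPACE-*hard to approximate the stochastic maximum clique problem on $n$ vertices within additive error $n^{1-\alpha}$.*

*Proof.* Take a MAX-SSAT instance with $m$ clauses. Edge probabilities are 1 unless stated otherwise, and two vertices *conflict* if their edge has probability 0. Create the following vertices, with variable gadgets in the order of the variables and clause vertices last.

- For a chosen variable $z$, create conflicting vertices $z^0,z^1$.
- For a random variable $z$, create $z^1,z^0,z^*$ in this order, with $z^0$ in conflict with the other two.
- For each clause, create a vertex for each of its at most seven satisfying assignments. It conflicts with $z^{1-b}$ whenever the assignment sets $z=b$.

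Let $G$ be twice the number of these vertices. Before them, place *anchors* $j=1,\dots,J$, where $J=(56m-1)G$. Anchor $j$ has edge probability $(G+j-1)/(G+j)$ to every clause vertex. If $j\le G$, it has the same edge probability to $z^1$ and $z^*$ for every random variable $z$.

An optimal policy accepts all anchors. Indeed, accepting one more anchor changes each later availability probability by at most $1/G$. Availability is worth at most 1, so backward induction in (3) shows that the value of the non-anchor vertices falls by at most $1/2$. The anchor itself earns 1.

With all anchors accepted, the products of edge probabilities telescope. In the absence of conflicts, the vertices $z^1,z^*$ of a random variable are each available with probability $1/2$, and a clause vertex is available with probability $\delta=1/(56m)$. The clause vertices therefore contribute between 0 and $1/8$ in expectation, whatever happens earlier.

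Distinct variable gadgets do not interact. At a chosen variable, it is best to accept one of the two vertices. At a random variable, it is best to accept $z^1$ and then $z^*$ whenever they are available, if $z^1$ is available, and otherwise to accept $z^0$. Any deviation loses at least $1/2$ within the gadget, which the clause vertices cannot repay.

An optimal policy thus accepts exactly one of $z^0,z^1$ for each variable, and a fair coin decides for each random variable. Each satisfied clause then has exactly one vertex free of conflicts, and each unsatisfied clause has none. With $N_c$ chosen and $N_r$ random variables,

$$\mathrm{OPT}=J+N_c+\tfrac54N_r+\delta V,$$

where $V$ is the optimal value of the MAX-SSAT instance. The two cases therefore differ by at least $\delta/2$.

Let $n_0$ be the number of vertices so far. Take $\kappa$ copies, joined by edges of probability 1. The optimal values add, so the gap becomes at least $n\delta/(2n_0)$, where $n=\kappa n_0$. This exceeds $2n^{1-\alpha}$ when $\kappa>(4n_0/\delta)^{1/\alpha}$, and such a $\kappa$ is of polynomial size. □

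## 9 Conclusion

We have shown that when outcomes have bounded influence and each node has boundedly many controls, the $n$ alternations of an SDD can be replaced by $O(\varepsilon^{-2})$ linear passes, at an error of $\varepsilon\Delta n$. The passes work on the original state space and produce a deterministic diagram whose longest path is a valid bound. At this accuracy, stochastic DP has the same NC² and PSPACE upper bounds as deterministic DP for explicit diagrams and exponential horizons. For polynomial horizons, it is solvable in polynomial time exactly when deterministic DP is.

Two questions seem especially worthwhile. The first is whether the nested oracle calls of Theorem 4 can be reduced to a single level, so that an ordinary integer programming solver would suffice. The second is computational. Lemma 1 holds for every kernel, so passes can be carried out heuristically, for example with value functions from approximate DP, without losing validity. We have not tested how tight the resulting bounds are after node merger in $D[\bar\nu]$.
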